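# Efficient Matrix Completion with Arbitrary Linearly Parameterized Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior knowledge about a rank-$r$ matrix often confines its two factors to known linear or affine spaces of dimension $d$. We show that, for every such pair of spaces, a polynomial-time algorithm can work with $d+r^2$ uniformly sampled entries, up to logarithmic factors. The target must have well-conditioned factors and spread singular subspaces, a condition stronger than the usual incoherence. Nothing is assumed about the parameterization. The algorithm recovers all but a small constant fraction of the rows and columns. Without noise, the sample size is polylogarithmic in the accuracy. With noise level $\sigma$ and sampling rate $p$, the squared error is $\sigma^2(d+r^2)/p$ up to logarithmic factors. When $r^2\lesssim d$, both orders match those of linear regression with $d$ unknowns. The whole matrix is recovered if a further identifiability condition holds and the noise is small enough, or if entries are replaced by Gaussian measurements. The proof builds, around any estimate, a tractable convex set that contains the target and whose width is proportional to the current error.

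## 1 Introduction

Matrix completion asks for an $n_1\times n_2$ matrix $M^\star$ of rank $r$, given a few noisy entries. Chen, Li and Ma [5] proposed to express prior information through a factorization
$$M^\star=X(\theta^\star)Y(\theta^\star)^\top ,$$
where $X(\cdot)$ and $Y(\cdot)$ are known linear maps. Write $\mathcal L_1\subset\mathbb R^{n_1\times r}$ and $\mathcal L_2\subset\mathbb R^{n_2\times r}$ for their ranges, and let $d$ bound the two dimensions.

The main theorem of [5] shows that every local minimum of a regularized least squares objective is accurate. It requires an algebraic condition, called correlated parametric factorization, which holds for subspace constraints and for skew-symmetry. For an $n\times n$ matrix it also requires at least of order $nr^2$ entries, however small $d$ is. Its authors ask for a smaller sample size under subspace constraints, and for a treatment of affine and nonlinear parameterizations.

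We study the question behind both requests: *can an efficient method exploit an arbitrary parameterization, at a sample size governed by $d$?* Two examples show why the known cases do not settle it.

- **Factor-specific side information.** Each column of a factor lies in its own known $s$-dimensional space, so $d=rs$. Together these spaces may span $rs$ dimensions.
- **Lagged factors.** A factor consists of $r$ consecutive shifts of one signal, which lies in a known $d$-dimensional space. The admissible columns may span $rd$ dimensions.

There are two standard ways to handle a general parameterization. One can pool all admissible columns and solve a subspace-constrained problem, which has up to order $r^2d$ degrees of freedom. One can also regard the products of parameters as unknowns in a linear model, which has up to order $d^2$ of them. For $r\approx\sqrt d$, both counts are quadratic in $d$.

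We prove that $d+r^2$ entries suffice, up to logarithmic factors, for every parameterization (Theorem 2.1). The target must have well-conditioned factors and spread singular subspaces, and the bound is polynomial in the two constants that measure these properties. The algorithm may decline to estimate a small fraction of the rows and columns, which is unavoidable in this generality. Corollary 2.2 and Theorem 2.3 give two settings in which nothing is left out.

The algorithm estimates $M^\star$ without estimating $\theta^\star$, and this distinction matters. Take $X(\theta)=Y(\theta)=\operatorname{diag}(\theta)$, with $\theta$ restricted to a hyperplane, and take $M^\star=I$. Finding $\theta^\star$ is then the NP-hard partition problem, even when all entries are known. Our results therefore concern a sequence of convex programs, and make no claim about the local minima of the objective in [5].

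The main idea is as follows. Let $P$ and $Q$ project onto the leading $r$ left and right singular vectors of a current estimate. Then
$$M^\star=(P^\perp X^\star)\,Y^{\star\top}+(PX^\star)(Q^\perp Y^\star)^\top+PM^\star Q. \tag{1.1}$$
The last term has $r^2$ unknowns. Each of the first two is again a product of linearly parameterized factors. One of its factors is small in Frobenius norm, in proportion to the current error, and the other is bounded in spectral norm. We show that such products always admit a convex relaxation of Gaussian width $O(\sqrt{d\log d})$ times the product of the two norms. The error can thus be halved repeatedly at a nearly linear cost in samples.

### 1.1 Related Work

For ordinary matrix completion, nuclear norm minimization succeeds with nearly $nr$ entries [4, 8, 16]. Cai, Lu and You [3] recently obtained this order for nonconvex methods. For side information of dimension $s$, Xu, Jin and Zhou [18] obtained nearly $rs$ entries by convex programming. Nonconvex methods for that model are analyzed in [19, 20, 21], with Yang and Ma [19] treating noise. In these special cases the cited results use weaker incoherence conditions than ours and recover every row. They rely on the factor spaces being closed under right multiplication by $r\times r$ matrices. We are not aware of an earlier efficient guarantee of order $d+r^2$ for general factor spaces.

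Several of our tools have clear precedents. Ahmed, Recht and Romberg [1] lift a bilinear problem to a nuclear norm program, for a random subspace. Barak, Brakerski, Komargodski and Kothari [2] use semidefinite relaxations to limit the stretch of general degree-two pseudorandom generators. Our choice of bases comes from the determinant maximization argument of Kiefer and Wolfowitz [12] and Lewis [15].

Completion of all but a few rows and columns, removal of rows with large residuals, and a spread condition on singular subspaces all appear in Kelner, Li, Liu, Sidford and Tian [11]. In their setting every row is sampled, whereas here most rows may never be seen. Our remedy is a semidefinite reweighting, related in spirit to that of Cheng and Ge [6]. We also use Huber regression [7], fresh samples in each iteration [8, 9], and truncation at a rank larger than $r$ [10].

### 1.2 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $|\cdot|$ for the Euclidean norm. The $i$th row of $Z$ is $Z_i$, and $Z_I$ is the submatrix with rows in $I$. The $j$th singular value is $\sigma_j(Z)$, and $[Z]_k$ is a best approximation of rank at most $k$. For an orthogonal projector, $P^\perp=I-P$. We put $N=n_1n_2$ and assume $d\ge2$. The letters $c,C,C_1,\dots$ denote positive absolute constants, and $\lesssim$ hides such a constant.

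The algorithms use linear algebra, semidefinite programming and determinant maximization. They solve polynomially many problems of polynomial size, and as usual we treat these solutions as exact.

### 1.3 Organization of the Paper

Section 2 states the assumptions and results. Section 3 constructs the convex set, describes the algorithms and proves the results. Section 4 lists open questions. Three auxiliary lemmas are proved in Appendix A.

## 2 Main Results

### 2.1 Assumptions

The spaces $\mathcal L_1$ and $\mathcal L_2$ are arbitrary subspaces of dimension at most $d$, given by bases. Our first two assumptions concern the target.

**Assumption 1 (Conditioning).** $M^\star=X^\star Y^{\star\top}$, where $X^\star\in\mathcal L_1$ and $Y^\star\in\mathcal L_2$ have rank $r$ and condition numbers at most $\sqrt\kappa$.

Correlated parametric factorization includes the identity $X^{\star\top}X^\star=Y^{\star\top}Y^\star$. It therefore implies Assumption 1, with $\kappa$ the condition number of $M^\star$.

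Let $U^\star$ and $V^\star$ be orthonormal bases of the column and row spaces of $M^\star$, and put $\eta^2=10^{-5}/\kappa$.

**Assumption 2 (Spread).** For some $\alpha\in(0,1)$, any $\lceil\alpha n_1\rceil$ rows of $U^\star$ form a matrix of spectral norm at most $\eta$. The same holds for any $\lceil\alpha n_2\rceil$ rows of $V^\star$.

For uniformly random subspaces with $n_1,n_2\ge C\kappa r$, Gaussian singular value bounds and a union bound allow $\alpha\asymp1/(\kappa\log2\kappa)$, independently of $r$. Ordinary incoherence with parameter $\mu$ guarantees only $\alpha\asymp1/(\kappa\mu r)$, for large enough dimensions.

We consider two observation models. The first is sampling with replacement, as in [13, 16].

**Model 1.** We observe $m$ i.i.d. triples $(i_t,j_t,y_t)$, where $(i_t,j_t)$ is uniform on $[n_1]\times[n_2]$ and $y_t=M^\star_{i_tj_t}+\xi_t$. Given $(i_t,j_t)$, the noise has mean zero and satisfies $\mathbb E\exp(|\xi_t|/\sigma)\le2$. The value $\sigma=0$ means no noise. We put $p=m/N$.

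**Model 2.** We observe $G_t$ and $y_t=\langle G_t,M^\star\rangle+\sigma g_t$ for $t\le m$. All $g_t$ and all entries of the $G_t$ are independent standard normal variables.

### 2.2 A Meta-Theorem

The algorithm is given $r,\kappa,\alpha,\sigma$, a bound $R_0\ge\|M^\star\|_F$, and a number of rounds $T\ge1$.

**Theorem 2.1.** *Suppose that Assumptions 1 and 2 hold, that the data follow Model 1 with $m\ge3$, and that*
$$m\ \ge\ C_1\,\kappa^3\alpha^{-5}\,T^4\,(d+r^2)\log^4m. \tag{2.1}$$
*There is a polynomial-time algorithm that, with probability at least $0.99$, returns sets $I_1\subset[n_1]$ and $I_2\subset[n_2]$ with $|I_l|\ge(1-\alpha)n_l$, and a matrix $\widehat M$ indexed by $I_1\times I_2$, such that*
$$\|\widehat M-M^\star_{I_1\times I_2}\|_F^2\ \le\ \Psi^2:=4^{1-T}R_0^2+\frac{C_2\,\kappa^3T^3\log^5m}{\alpha}\cdot\frac{\sigma^2(d+r^2)}{p}. \tag{2.2}$$

Condition (2.1) does not involve $n_1$ or $n_2$, and $T$ need only be logarithmic in the desired accuracy. If $Y^\star$ were known, the problem would be a linear regression with up to $d$ unknowns. In general this requires order $d$ observations and incurs error of order $\sigma^2d/p$. Hence, for $r^2\lesssim d$ and constant $\kappa$ and $\alpha$, both (2.1) and (2.2) are optimal up to logarithmic factors.

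Two features of the statement cannot be removed.

- *Some rows must be left out.* The space $\mathcal L_1$ may contain a matrix supported on one row. When $m\ll n_1$, that row is unlikely to be observed.
- *The sample size must be polynomial in $1/\alpha$.* Let $M^\star$ have $r$ diagonal blocks of equal size. All but the first are filled with ones. The rows of the first are split into $d$ equal groups, each filled with an unknown value in $[1,2]$. Then $\mu,\kappa=O(1)$ and $\alpha\asymp1/r$. A sample hits the first block with probability $r^{-2}$, so order $r^2d\asymp d/\alpha^2$ samples are needed.

### 2.3 Implications for Specific Parameterizations

Take $\kappa$ and $\alpha$ constant and ignore logarithmic factors. For factor-specific side information, Theorem 2.1 needs $rs+r^2$ entries, while the pooled model can have order $r^2s$ degrees of freedom. For lagged factors it needs $d+r^2$ entries, against $r^2d$.

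An affine parameterization with $d$ parameters takes values in a linear space of dimension at most $d+1$. The theorem thus covers all affine parameterizations. It also covers a nonlinear parameterization if $d$ is taken to be the dimension of the linear span of its range.

### 2.4 Recovery of the Whole Matrix

The omitted rows can be filled in when the model ties them to the others. Put $\mathcal T_1=\mathcal L_1+U^\star\mathbb R^{r\times r}$ and $\mathcal T_2=\mathcal L_2+V^\star\mathbb R^{r\times r}$.

**Assumption 3 (Identifiability).** There is $\Gamma\ge1$ such that $\|\Delta\|_F\le\Gamma\|\Delta_I\|_F$ for $l=1,2$, all $\Delta\in\mathcal T_l$, and all $I\subset[n_l]$ with $|I|\ge(1-\alpha)n_l$.

A finite $\Gamma$ exists exactly when no nonzero element of $\mathcal T_l$ is supported on at most $\alpha n_l$ rows.

**Corollary 2.2.** *In the setting of Theorem 2.1, suppose also that Assumption 3 holds and that $\Psi\le\sigma_r(M^\star)/(18\Gamma\sqrt\kappa)$. Then a polynomial-time algorithm returns an $n_1\times n_2$ matrix $\overline M$ such that, with probability at least $0.99$,*
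$$\|\overline M-M^\star\|_F\le100\,\Gamma\kappa^{3/2}\,\Psi .$$

If $\sigma=0$ and $R_0\le2\|M^\star\|_F$, relative error $\epsilon<1$ on the whole matrix is reached with $T=O(\log(2\Gamma\kappa r/\epsilon))$. The sample size is then only polylogarithmic in $\Gamma$.

For Gaussian measurements, Assumptions 2 and 3 are both unnecessary. Here and below,
$$\bar d=\kappa\,d\log^2(2d)+r^2 .$$

**Theorem 2.3.** *Suppose that Assumption 1 holds and that the data follow Model 2 with $m\ge C_3T^3\bar d$. Then a polynomial-time algorithm returns $\widehat M$ such that, with probability at least $0.99$,*
$$\|\widehat M-M^\star\|_F^2\le4^{-T}R_0^2+C_4T^3\sigma^2\bar d/m .$$

## 3 Proofs

We use symmetrization and the contraction inequality [14], together with the following matrix inequalities [17]. Let $Z_t$ be independent centered $d_1\times d_2$ random matrices with $\|Z_t\|\le L$. Let $v$ bound the norms of $\sum\mathbb EZ_tZ_t^\top$ and $\sum\mathbb EZ_t^\top Z_t$. Then
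$$\mathbb E\Big\|\sum Z_t\Big\|\le\sqrt{2v\log(d_1+d_2)}+\tfrac13L\log(d_1+d_2), \tag{3.1}$$
$$\mathbb P\Big(\Big\|\sum Z_t\Big\|>u\Big)\le(d_1+d_2)\exp\Big(-\frac{u^2/2}{v+Lu/3}\Big). \tag{3.2}$$
If the $Z_t$ are fixed matrices multiplied by independent standard normal variables, (3.1) holds without its last term.

### 3.1 An Auxiliary Convex Set

The first lemma relaxes the set of products of two linearly parameterized factors. Its bounds do not depend on $r$.

**Lemma 3.1.** *Let $\mathcal A\subset\mathbb R^{n_1\times r}$ and $\mathcal B\subset\mathbb R^{n_2\times r}$ be subspaces of dimension at most $d$. One can compute matrices $K_{ij}$ of size $\dim\mathcal A\times\dim\mathcal B$ such that*
$$\sum_{i,j}K_{ij}K_{ij}^\top\preceq dI,\qquad\sum_{i,j}K_{ij}^\top K_{ij}\preceq dI, \tag{3.3}$$
*and such that the convex set*
$$\mathcal C(\mathcal A,\mathcal B)=\big\{(\langle K_{ij},\Theta\rangle)_{i,j}:\ \|\Theta\|_*\le1\big\}$$
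*satisfies $XY^\top\in\sqrt2\,\|X\|_F\|Y\|\cdot\mathcal C(\mathcal A,\mathcal B)$ for all $X\in\mathcal A$ and $Y\in\mathcal B$.*

*Proof.* If either space is zero, take $\mathcal C=\{0\}$. Otherwise, for an $r\times r$ matrix $W\succeq0$, consider the quadratic form $q_W(Y)=\operatorname{tr}(YWY^\top)$ on $\mathcal B$. Choose $W$ to maximize the concave function $\log\det q_W$ subject to $\operatorname{tr}W=1$. Its value at $I/r$ is finite, so $q_W$ is positive definite at the maximizer.

Let $(Y_b)$ be a $q_W$-orthonormal basis of $\mathcal B$. For a unit vector $z$, the derivative in the feasible direction $zz^\top-W$ is $\sum_b|Y_bz|^2-\dim\mathcal B$. It is nonpositive, so
$$\sum_bY_b^\top Y_b\preceq dI. \tag{3.4}$$

Let $(X_a)$ be a Frobenius-orthonormal basis of $\mathcal A$, and put $W_+=W+d^{-1}\sum_aX_a^\top X_a$. Then $\operatorname{tr}W_+\le2$. Replace $(Y_b)$ by a $q_{W_+}$-orthonormal basis. Inequality (3.4) remains true: the sum $\sum_b|Y_bz|^2$ is the trace of the form $|Yz|^2$ relative to the inner product in use, and $q_{W_+}\ge q_W$.

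Define $(K_{ij})_{ab}=(X_aY_b^\top)_{ij}$. For $X=\sum x_aX_a$ and $Y=\sum y_bY_b$ we have $(XY^\top)_{ij}=\langle K_{ij},xy^\top\rangle$. Moreover, $|x|=\|X\|_F$ and $|y|^2=q_{W_+}(Y)\le2\|Y\|^2$. This proves the inclusion. Finally,
$$\sum_{i,j}|K_{ij}^\top x|^2=\sum_b\|XY_b^\top\|_F^2\le d|x|^2,\qquad
\sum_{i,j}|K_{ij}y|^2=\sum_a\|X_aY^\top\|_F^2\le d\,q_{W_+}(Y)=d|y|^2,$$
which is (3.3). ∎

Given an estimate $\widehat M$ and a radius $R$, let $P$ and $Q$ project onto $r$ leading left and right singular vectors of $\widehat M$, with ties broken arbitrarily. Put
$$\mathcal C_1=\mathcal C(P^\perp\mathcal L_1,\mathcal L_2),\qquad\mathcal C_2=\mathcal C(Q^\perp\mathcal L_2,P\mathcal L_1)^\top,$$
and define
$$\mathcal K(\widehat M,R)=\Big\{Z:\ \|Z-\widehat M\|_F\le R,\ \ P^\perp Z\in4\sqrt\kappa R\,\mathcal C_1,\ \ PZQ^\perp\in4\sqrt\kappa R\,\mathcal C_2\Big\}.$$
This set is compact and has a semidefinite description of polynomial size.

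**Lemma 3.2.** *Let $M=XY^\top$, where $X\in\mathcal L_1$ and $Y\in\mathcal L_2$ have rank $r$ and condition numbers at most $\sqrt{2\kappa}$. If $\|M-\widehat M\|_F\le R$, then $M\in\mathcal K:=\mathcal K(\widehat M,R)$, and*
$$\mathcal K-M\ \subset\ 8\sqrt\kappa R\,\mathcal C_1+8\sqrt\kappa R\,\mathcal C_2+\{PZQ:\|Z\|_F\le2R\}. \tag{3.5}$$
*In particular, a standard Gaussian matrix $G$ satisfies*
$$\mathbb E\sup_{Z\in\mathcal K}\langle G,Z-M\rangle\le CR\sqrt{\bar d}. \tag{3.6}$$

*Proof.* Since $M$ has rank $r$, we have $\|M-[\widehat M]_r\|_F\le2R$. Hence $\|P^\perp M\|_F$ and $\|MQ^\perp\|_F$ are at most $2R$. It follows that
$$\|P^\perp X\|_F\le2R/\sigma_r(Y),\qquad\|Q^\perp Y\|_F\le2R/\sigma_r(X).$$
Apply Lemma 3.1 to $(P^\perp X)Y^\top$ and to $(Q^\perp Y)(PX)^\top$. This gives $M\in\mathcal K$.

Splitting $Z-M$ as in (1.1) gives (3.5), because $\mathcal C_1$ and $\mathcal C_2$ are convex and symmetric. The support function of $\mathcal C_1$ at $G$ is $\|\sum G_{ij}K_{ij}\|$. By (3.3), its mean is at most $\sqrt{2d\log2d}$, and the same holds for $\mathcal C_2$. The last set in (3.5) contributes at most $2R\,\mathbb E\|PGQ\|_F\le2Rr$. ∎

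### 3.2 Proof of Theorem 2.1

Entry sampling creates one further difficulty: the error may concentrate on a few entries that the sample misses. We deal with it by decreasing the weights of a few rows and columns.

**Parameters.** With $c$ a small absolute constant, set
$$\delta=\frac1{300T},\qquad\varepsilon=c\,\delta\eta^2,\qquad k=r+\lceil r/\eta^2\rceil,$$
$$S=\Big\lceil\frac8\alpha\log\frac1\eta\Big\rceil,\qquad\gamma=\frac{\alpha}{2T(2S+1)} .$$
Split the data into $T(S+2)$ batches of size $m_0=\lfloor m/(T(S+2))\rfloor$.

Under (2.1) we have $S\lesssim\alpha^{-1}\log m$, $\gamma^{-1}\lesssim\alpha^{-2}T\log m$, $\varepsilon^{-1}\lesssim\kappa T$ and $k\lesssim\kappa r$. We also have $\bar d\lesssim\kappa(d+r^2)\log^2m$, while
$$m_0\gtrsim C_1\kappa^3\alpha^{-4}T^3(d+r^2)\log^3m .$$
For any prescribed $C$, a large enough $C_1$ therefore ensures
$$m_0\ge C\max\Big\{\frac{\bar d}{\varepsilon^2\gamma},\ \ \frac{d+kr}{\alpha^2\gamma}\log\frac{(d+kr)S}{\delta},\ \ \frac{k^2}{\delta\gamma^2}\Big\}. \tag{3.7}$$

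**The invariant.** The algorithm maintains diagonal matrices $D_1,D_2$ with entries in $[0,1]$, an estimate $\widehat M$ and a radius $R$, such that
$$\|D_1M^\star D_2-\widehat M\|_F\le R,\qquad\operatorname{tr}(I-D_l^2)\le\alpha n_l/2\quad(l=1,2). \tag{3.8}$$
It starts from $D_l=I$, $\widehat M=0$ and $R=R_0$. At the start of each round it sets
$$\tau=\varepsilon R\sqrt{m_0/(\bar dN)} .$$
It stops if $T$ rounds have been completed or if $\tau<4\sigma\log(2m_0)$.

Within a round we work with the weighted problem. Thus
$$X=D_1X^\star,\qquad Y=D_2Y^\star,\qquad M=XY^\top,$$
the space $\mathcal L_l$ is replaced by $D_l\mathcal L_l$, and an observation of entry $(i,j)$ is multiplied by $(D_1)_{ii}(D_2)_{jj}$. The weighted noise still satisfies the conditions of Model 1.

The diagonal of $I-D_1^2$ is a convex combination of indicators of sets of size at most $\lceil\alpha n_1\rceil$. Assumption 2 therefore gives $U^{\star\top}D_1^2U^\star\succeq(1-\eta^2)I\succeq I/2$, and likewise for $V^\star$. This has two consequences.

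- The matrices $X$ and $Y$ have rank $r$ and condition numbers at most $\sqrt{2\kappa}$. Hence Lemma 3.2 applies.
- Let $U$ and $V$ be orthonormal bases of their column spaces. Any set of at most $\alpha n_1$ rows of $U$, or at most $\alpha n_2$ rows of $V$, has spectral norm at most $\sqrt2\eta$.

**One round.** A round has three steps, given by the next three lemmas. Each uses fresh batches, and each probability is conditional on everything computed before. We assume (3.7), (3.8) and $\tau\ge4\sigma\log(2m_0)$ throughout.

The first step is a robust regression over $\mathcal K(\widehat M,R)$. It makes the error small outside a sparse set.

**Lemma 3.3.** *From one batch one can compute $\widetilde M$ such that, with probability at least $1-\delta$, the error $E=\widetilde M-M$ satisfies*
$$\|E\|_F\le2R,\qquad\sum_{i,j}\min(E_{ij}^2,\tau^2)\le\eta^2R^2. \tag{3.9}$$

Put $F=M-[\widetilde M]_k$. Then $\|F\|_F\le2\|E\|_F\le4R$. The second step finds weights under which $[\widetilde M]_k$ nearly spans the column and row spaces of $M$.

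**Lemma 3.4.** *Suppose (3.9) holds. From $S$ batches one can compute, with probability at least $1-\delta$, diagonal matrices $A_1,A_2$ with entries in $[0,1]$ such that $\operatorname{tr}(I-A_l^2)\le2S\gamma n_l$ and*
$$\|A_1FV\|_F^2\le R^2/500,\qquad\|U^\top FA_2\|_F^2\le R^2/500. \tag{3.10}$$

The third step fits the remaining core, which has size at most $k\times k$.

**Lemma 3.5.** *Suppose (3.9) and (3.10) hold. From one batch one can compute a matrix $\widehat M^+$ and diagonal zero-one matrices $J_1,J_2$, with $\operatorname{tr}(I-J_l)\le\gamma n_l$, such that with probability at least $1-\delta$,*
$$\|J_1A_1MA_2J_2-\widehat M^+\|_F\le R/2 .$$

The round ends by replacing $(D_l,\widehat M,R)$ with $(J_lA_lD_l,\widehat M^+,R/2)$.

**Conclusion.** Each round increases $\operatorname{tr}(I-D_l^2)$ by at most $(2S+1)\gamma n_l=\alpha n_l/(2T)$. Hence (3.8) holds until the algorithm stops, with probability at least $1-3T\delta=0.99$. At that time either $R=2^{-T}R_0$, or
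$$R^2<\frac{16\sigma^2\log^2(2m_0)\,\bar dN}{\varepsilon^2m_0}\lesssim\frac{\kappa^3T^3\log^5m}{\alpha}\cdot\frac{\sigma^2(d+r^2)}p .$$

Let $I_l=\{i:(D_l)_{ii}^2\ge1/2\}$. By (3.8), $|I_l|\ge(1-\alpha)n_l$. On $I_1\times I_2$, output $\widehat M_{ij}/((D_1)_{ii}(D_2)_{jj})$. The Frobenius error is at most $2R$, which proves (2.2). ∎

### 3.3 Analysis for the Whole Matrix

#### 3.3.1 Proof of Corollary 2.2

Work on the event of Theorem 2.1. Let $\widehat U$ and $\widehat V$ contain $r$ leading singular vectors of $\widehat M$, and put $P=\widehat U\widehat U^\top$.

The singular values of $U^\star_{I_1}$ and $V^\star_{I_2}$ lie in $[1/\sqrt2,1]$. Since $\|P^\perp M^\star_{I_1\times I_2}\|_F\le2\Psi$, we get
$$\|P^\perp U^\star_{I_1}\|_F\le\omega:=3\Psi/\sigma_r(M^\star)\le1/6 .$$
The singular values of $\widehat U^\top U^\star_{I_1}$ therefore lie in $[1/2,1]$. Put $W_1=U^\star(\widehat U^\top U^\star_{I_1})^{-1}$, and define $W_2$ similarly from $V^\star$. Then
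$$\|W_1\|\le2,\qquad\|(W_1)_{I_1}-\widehat U\|_F\le2\omega,\qquad M^\star=W_1HW_2^\top,$$
where $H=\widehat U^\top M^\star_{I_1\times I_2}\widehat V$.

We now estimate $W_1$. For $X^{(1)},\dots,X^{(d)}\in\mathcal L_1$, write $\mathbf X=[X^{(1)},\dots,X^{(d)}]$ and $\mathbf G=\widehat U^\top\mathbf X_{I_1}$. Solve
$$\min\ \|P^\perp\mathbf X_{I_1}\|_F^2\quad\text{subject to}\quad I\preceq\mathbf G\mathbf G^\top\preceq4\kappa I .$$
If $\theta_a$ is the coordinate vector of $X^{(a)}$, this is a semidefinite program in $\sum_a\theta_a\theta_a^\top$. Taking $X^{(1)}=2X^\star/\sigma_r(X^\star)$ and the other blocks zero is feasible, with value at most $4\kappa\omega^2$.

At the optimum, every block of $\mathbf X-W_1\mathbf G$ lies in $\mathcal T_1$. The restriction of this matrix to $I_1$ is
$$P^\perp\mathbf X_{I_1}-\big((W_1)_{I_1}-\widehat U\big)\mathbf G .$$
Assumption 3 thus gives $\|\mathbf X-W_1\mathbf G\|_F\le6\Gamma\sqrt\kappa\,\omega$. Put $\widehat W_1=\mathbf X\mathbf G^\top(\mathbf G\mathbf G^\top)^{-1}$. Since $\mathbf G\mathbf G^\top\succeq I$,
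$$\|\widehat W_1-W_1\|_F\le6\Gamma\sqrt\kappa\,\omega\le1 .$$

Construct $\widehat W_2$ in the same way, and output $\overline M=\widehat W_1(\widehat U^\top\widehat M\widehat V)\widehat W_2^\top$. We have $\|\widehat W_l\|\le3$ and $\|H\|\le\kappa\sigma_r(M^\star)$. Replacing the three factors one at a time gives
$$\|\overline M-M^\star\|_F\le9\Psi+5\kappa\sigma_r(M^\star)\cdot6\Gamma\sqrt\kappa\,\omega\le100\,\Gamma\kappa^{3/2}\Psi .\qquad∎$$

#### 3.3.2 Proof of Theorem 2.3

Use $T$ batches of size $m_0=\lfloor m/T\rfloor$, starting from $\widehat M=0$ and $R=R_0$. Suppose that $\|\widehat M-M^\star\|_F\le R$. On a fresh batch, put
$$z_t=y_t-\langle G_t,\widehat M\rangle,\qquad Z=\widehat M+m_0^{-1}\sum_tz_tG_t .$$
Let $\widehat M^+$ be the Frobenius projection of $Z$ onto $\mathcal K(\widehat M,R)$. This set contains $M^\star$, so
$$\|\widehat M^+-M^\star\|_F^2\le\langle Z-M^\star,\widehat M^+-M^\star\rangle .$$

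Write $M^\star-\widehat M=\lambda B$, with $\|B\|_F=1$ and $0\le\lambda\le R$. Decompose $G_t=h_tB+G_t^\perp$ orthogonally. Then $z_t=\lambda h_t+\sigma g_t$ is independent of $G_t^\perp$, and
$$Z-M^\star=m_0^{-1}\sum_t(z_th_t-\lambda)B+m_0^{-1}\sum_tz_tG_t^\perp .$$
The coefficient of $B$ has mean zero and variance $(2\lambda^2+\sigma^2)/m_0$. Given the $z_t$, the second term is $|z|/m_0$ times a standard Gaussian matrix on $B^\perp$. By Jensen's inequality, (3.6) also holds for such a matrix. Hence
$$\mathbb E\|\widehat M^+-M^\star\|_F^2\le CR(R+\sigma)\sqrt{\bar d/m_0}.$$

Take $C_3$ and a constant $C'$ large enough. As long as $R\ge C'T\sigma\sqrt{\bar d/m_0}$, Markov's inequality shows that the new error is at most $R/2$ with probability at least $1-1/(100T)$. Repeat with $(\widehat M^+,R/2)$ until this condition fails or $T$ rounds are completed. ∎

## 4 Discussion

For well-conditioned targets with spread singular subspaces, no algebraic condition on a linear or affine parameterization is needed to recover most of the matrix efficiently from nearly $d+r^2$ entries. Several questions remain.

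The term $r^2$ arises because the core $PM^\star Q$ in (1.1) is fitted without using the parameterization. We do not determine whether an efficient method can reduce it when $d\ll r^2$. The powers of $\kappa$, $1/\alpha$ and $T$ have not been optimized, and the use of fresh batches makes the sample size depend on the accuracy. For nonlinear parameterizations, our bound involves the dimension of a linear span, which can far exceed the number of parameters. Finally, it would be useful to know whether a single smooth objective can attain the same guarantee through its local minima.

## Appendix A Proofs of the Auxiliary Lemmas for Theorem 2.1

All matrices, spaces and observations below refer to the weighted problem at the start of the round.

### A.1 Preliminaries

Given the sampled entry, the noise satisfies $\mathbb P(|\xi|>u)\le2\exp(-u/\sigma)$ and $\mathbb E\xi^2\le2\sigma^2$. Since $\tau\ge4\sigma\log(2m_0)$, it follows that
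$$\mathbb P(|\xi|>\tau/4)\le\frac1{m_0}\le\frac12,\qquad\mathbb E(|\xi|-\tau)_+\le\frac\tau{m_0},\qquad\mathbb E\xi^2\le2\tau^2. \tag{A.1}$$
These bounds are trivial when $\sigma=0$.

### A.2 Proof of Lemma 3.3

Write $\mathcal K=\mathcal K(\widehat M,R)$. Each entry $(i,j)$ has two matrices from Lemma 3.1, one for $\mathcal C_1$ and one for $\mathcal C_2$. Call the entry *regular* if both have squared spectral norm at most $m_0d/N$. Taking traces in (3.3) gives $\sum\|K_{ij}\|_F^2\le d^2$. Hence at most $2dN/m_0$ entries are not regular.

Let $\chi_t$ indicate that $(i_t,j_t)$ is regular. Let $\rho$ be the Huber loss, equal to $x^2/2$ for $|x|\le\tau$ and to $\tau|x|-\tau^2/2$ otherwise. Define
$$\widetilde M\in\arg\min_{Z\in\mathcal K}\sum_t\chi_t\,\rho(Z_{i_tj_t}-y_t).$$
Both $M$ and $\widetilde M$ lie in $\mathcal K$, so $\|E\|_F\le2R$.

*Complexity.* Let $s_t$ be independent random signs. Apply (3.1) with $v=L^2=m_0d/N$. For either family of matrices,
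$$\mathbb E\Big\|\sum_ts_t\chi_tK_{i_tj_t}\Big\|\le2\log(2d)\sqrt{m_0d/N}.$$
With $e_i$ the coordinate vectors, we also have
$$\mathbb E\Big\|\sum_ts_t\chi_tPe_{i_t}e_{j_t}^\top Q\Big\|_F^2\le m_0r^2/N .$$
By (3.5),
$$\mathbb E\sup_{Z\in\mathcal K}\sum_ts_t\chi_t(Z-M)_{i_tj_t}\le CR\sqrt{m_0\bar d/N}. \tag{A.2}$$

*Curvature.* For a fixed entry, let $g(x)=\mathbb E[\rho(x-\xi)-\rho(\xi)]$. This function is convex. By (A.1), $g''(x)=\mathbb P(|x-\xi|\le\tau)\ge1/2$ for almost every $|x|\le\tau/2$. Since $\xi$ is centered, $|g'(0)|\le\mathbb E(|\xi|-\tau)_+\le\tau/m_0$. Therefore
$$g(x)\ge\tfrac1{16}\min(x^2,\tau^2)-\tau|x|/m_0. \tag{A.3}$$

*Combining the bounds.* Put
$$\Phi(Z)=\frac N{m_0}\sum_t\chi_t\big[\rho(Z_{i_tj_t}-y_t)-\rho(M_{i_tj_t}-y_t)\big],$$
and let $\overline\Phi(Z)$ be its mean for fixed $Z$. The loss is $\tau$-Lipschitz. Symmetrization, contraction and (A.2) give
$$\mathbb E\sup_{\mathcal K}(\overline\Phi-\Phi)\le C\tau R\sqrt{\bar dN/m_0}=C\varepsilon R^2 .$$
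Since $\Phi(\widetilde M)\le\Phi(M)=0$, we get $\mathbb E\,\overline\Phi(\widetilde M)\le C\varepsilon R^2$.

Sum (A.3) over the regular entries, using $\sum|E_{ij}|\le2R\sqrt N$. Each other entry contributes at most $\tau^2$. This yields
$$\mathbb E\sum_{i,j}\min(E_{ij}^2,\tau^2)\lesssim\varepsilon R^2+\frac{\tau R\sqrt N}{m_0}+\frac{\tau^2dN}{m_0}\lesssim\varepsilon R^2 .$$
As $\varepsilon=c\delta\eta^2$, Markov's inequality proves (3.9) for small $c$. ∎

### A.3 Proof of Lemma 3.4

We construct $A_1$ with failure probability at most $\delta/2$. Transposing the argument gives $A_2$ from the same batches.

#### A.3.1 The error lies mostly on a few rows

Call row $i$ *bad* if $|E_{ij}|>\tau$ for more than $\alpha n_2$ indices $j$. Let $\mathcal G$ be the set of the other rows.

For $i\in\mathcal G$, split $E_i$ into its entries above and below $\tau$ in absolute value. The spread of $V$ controls the first part, and (3.9) controls the second. Thus
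$$\|(EV)_{\mathcal G}\|_F\le\sqrt2\eta\|E\|_F+\eta R\le4\eta R .$$
By Weyl's inequality, $\sigma_{k+1}(\widetilde M)\le\sigma_{k+1-r}(E)\le2R/\sqrt{k-r}$. Hence
$$\|(\widetilde M-[\widetilde M]_k)V\|_F\le2R\sqrt{r/(k-r)}\le2\eta R .$$
Since $F=(\widetilde M-[\widetilde M]_k)-E$, we obtain $\|(FV)_{\mathcal G}\|_F\le6\eta R$.

Define
$$\Delta=FV(Y^\top V)^{-1}=X-[\widetilde M]_kV(Y^\top V)^{-1}.$$
This matrix is unknown, but it lies in the known space
$$\mathcal E=\mathcal L_1+\{[\widetilde M]_kZ:\ Z\in\mathbb R^{n_2\times r}\},$$
whose dimension is at most $d':=d+kr$. The matrix $Y^\top V$ has the same singular values as $Y$. With $s=\sigma_r(Y)$, we therefore have
$$\|\Delta\|_F^2\le16R^2/s^2,\qquad\|\Delta_{\mathcal G}\|_F^2\le36\eta^2R^2/s^2. \tag{A.4}$$

Flag an observation if $|y_t-\widetilde M_{i_tj_t}|>\tau/2$. Let $h_i$ be the probability of a flag given $i_t=i$. By (A.1), $h_i\ge\alpha/2$ for every bad row. A flag requires $|E_{i_tj_t}|>\tau/4$ or $|\xi_t|>\tau/4$. By (3.7),
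$$\frac1{n_1}\sum_ih_i\le\frac{64R^2}{\tau^2N}+\frac1{m_0}\le\frac{65\,\bar d}{\varepsilon^2m_0}\le\gamma. \tag{A.5}$$

#### A.3.2 One reweighting step

The individual $h_i$ cannot in general be estimated, since most rows may be unobserved. It suffices to match their effect on a subspace.

*Claim.* Given a subspace $\mathcal E'\subset\mathbb R^{n_1\times r}$ of dimension at most $d'$ and one fresh batch, one can compute, with probability at least $1-\delta/(2S)$, a vector $w\in[0,1]^{n_1}$ with $\sum_iw_i\le2\gamma n_1$ and
$$\sum_iw_i|Z_i|^2\ge\sum_ih_i|Z_i|^2-\frac\alpha4\|Z\|_F^2\qquad\text{for all }Z\in\mathcal E'. \tag{A.6}$$

To prove this, let $B_i\succeq0$ represent the form $Z\mapsto|Z_i|^2$ in an orthonormal basis of $\mathcal E'$. Then $\sum_iB_i=I$. At most $\gamma n_1$ rows have $\operatorname{tr}B_i>d'/(\gamma n_1)$. Set $w_i=1$ on these rows, and let $\mathcal R$ be the set of the remaining rows. Form
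$$\widehat B=\frac{n_1}{m_0}\sum_{t\text{ flagged},\ i_t\in\mathcal R}B_{i_t}.$$
Its mean is $\sum_{i\in\mathcal R}h_iB_i\preceq I$. Each observation contributes a positive semidefinite matrix of norm at most $d'/(\gamma m_0)$. Thus (3.2) applies to the centered sum with $v=L=d'/(\gamma m_0)$. By (3.7), $\|\widehat B-\mathbb E\widehat B\|\le\alpha/8$ with the required probability.

Choose $(w_i)_{i\in\mathcal R}$ by solving the semidefinite feasibility problem
$$0\le w_i\le1,\qquad\sum_{i\in\mathcal R}w_i\le\gamma n_1,\qquad\sum_{i\in\mathcal R}w_iB_i\succeq\widehat B-\frac\alpha8I .$$
On the event above, $w_i=h_i$ is feasible by (A.5), and every feasible point satisfies (A.6). This proves the claim.

#### A.3.3 Iteration

Start with $A^{(0)}=I$. For $0\le u<S$, apply the claim to $\mathcal E'=A^{(u)}\mathcal E$, and set
$$A^{(u+1)}=\operatorname{diag}\big(\sqrt{1-w_i}\,\big)A^{(u)} .$$
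The flagging rule, and hence $h$, stays fixed during these steps. Put $A_1=A^{(S)}$. Then $\operatorname{tr}(I-A_1^2)\le2S\gamma n_1$.

Let $f_u=\|A^{(u)}\Delta\|_F^2$. The bad rows contribute at least $f_u-\|\Delta_{\mathcal G}\|_F^2$ to $f_u$. By (A.6),
$$f_{u+1}\le f_u-\frac\alpha2\big(f_u-\|\Delta_{\mathcal G}\|_F^2\big)+\frac\alpha4f_u=\Big(1-\frac\alpha4\Big)f_u+\frac\alpha2\|\Delta_{\mathcal G}\|_F^2 .$$
The choice of $S$ and (A.4) give
$$f_S\le\eta^2f_0+2\|\Delta_{\mathcal G}\|_F^2\le88\eta^2R^2/s^2 .$$
Finally,
$$\|A_1FV\|_F^2\le\|Y\|^2f_S\le176\,\kappa\eta^2R^2\le R^2/500 .\qquad∎$$

### A.4 Proof of Lemma 3.5

Let $U'$ be an orthonormal basis of the column space of $A_1[\widetilde M]_k$, and let $V'$ be one of the row space of $[\widetilde M]_kA_2$. Each has at most $k$ columns. Write $P'$ and $Q'$ for the corresponding projectors, and put $F'=A_1FA_2$.

Since $M=([\widetilde M]_k+F)VV^\top$, we have
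$$P'^\perp F'=P'^\perp A_1MA_2=P'^\perp A_1FVV^\top A_2 .$$
By (3.10), its squared Frobenius norm is at most $R^2/500$. The same holds for $F'Q'^\perp$. Hence $G^\star=U'^\top F'V'$ satisfies
$$\|G^\star\|_F\le4R,\qquad\|F'-U'G^\star V'^\top\|_F^2\le R^2/250. \tag{A.7}$$

Let $J_1$ keep the rows with $|U'_i|^2\le k/(\gamma n_1)$, and let $J_2$ keep those with $|V'_j|^2\le k/(\gamma n_2)$. They remove at most $\gamma n_1$ and $\gamma n_2$ indices. Put $\bar U=J_1U'$, $\bar V=J_2V'$ and $H=\bar U^\top F'\bar V$, and define
$$\ell(G)=\|\bar UG\bar V^\top-J_1F'J_2\|_F^2=\|\bar UG\bar V^\top\|_F^2-2\langle G,H\rangle+\text{const}.$$

An unbiased estimate of $H$ is
$$\widehat H=\frac N{m_0}\sum_t(A_1)_{i_ti_t}(A_2)_{j_tj_t}\big(y_t-([\widetilde M]_k)_{i_tj_t}\big)\,\bar U_{i_t}^\top\bar V_{j_t}.$$
Using (A.1), $k\le3r/\eta^2$ and $\bar d\ge r^2$, we get
$$\mathbb E\|\widehat H-H\|_F^2\le\frac N{m_0}\sum_{i,j}\big((F'_{ij})^2+2\tau^2\big)|\bar U_i|^2|\bar V_j|^2\le\frac{16k^2R^2}{\gamma^2m_0}+18c^2\delta^2R^2 .$$
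For small $c$, (3.7) and Markov's inequality give $\|\widehat H-H\|_F\le R/100$ with probability at least $1-\delta$.

Let $\widehat G$ minimize $\|\bar UG\bar V^\top\|_F^2-2\langle G,\widehat H\rangle$ over $\|G\|_F\le4R$. On the event above, (A.7) gives
$$\ell(\widehat G)\le\ell(G^\star)+2\langle\widehat G-G^\star,\widehat H-H\rangle\le\frac{R^2}{250}+\frac{16R^2}{100}\le\frac{R^2}4 .$$
Set
$$\widehat M^+=J_1A_1[\widetilde M]_kA_2J_2+\bar U\widehat G\bar V^\top .$$
Its squared Frobenius distance from $J_1A_1MA_2J_2$ equals $\ell(\widehat G)$, which proves the lemma. ∎
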